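\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{amssymb}
\usepackage[lined,boxed,commentsnumbered,ruled]{algorithm2e}
\usepackage{geometry}

\newcommand{\sign}[1]{\mathrm{sgn}(#1)}
\newcommand{\E}{\mathbb{E}}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\title{Sharp convergence theory for two-metric projection without $\epsilon$-active sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\section{Abstract}
The two-metric adaptive projection method of Wu and Xie minimizes a smooth function plus an $\ell_1$ penalty with one linear solve and one projected line search per iteration. It has no device against jamming, and its convergence was left open. We answer this question for objectives that are bounded below and whose smooth part has a Lipschitz gradient, with metrics whose eigenvalues lie in a fixed positive interval of ratio $\kappa$.

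Under Armijo backtracking there is an explicit threshold $\kappa_*$, close to $34$ for the usual parameters. Below it, all limit points are stationary. Above it, the method can converge to a nonstationary point of a two-variable LASSO problem, even with the exact Newton metric. The threshold disappears if the first backtracking factor is random, or if a Goldstein test is used. Then all limit points are almost surely stationary, and in dimension $n$ a subgradient of norm at most $\epsilon$ is found in $\mathcal{O}(\kappa\sqrt{\min\{\kappa,n\}}\,\epsilon^{-2})$ expected iterations. For large $\kappa$ and adversarial metrics, no monotone line search improves this order. Finally, we extend the Goldstein version, with the bound $\mathcal{O}(\kappa^{3/2}\epsilon^{-2})$, to every closed convex regularizer.

\section{Introduction}

We study two-metric projection for the bound-constrained problem
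\begin{equation}\label{opt: bd}
    \min \; f(x) \quad \mbox{subject to} \quad x \geq 0
\end{equation}
and for the $\ell_1$-regularized problem
\begin{equation}\label{opt: l1}
    \min \; f(x)+\gamma\|x\|_1,
\end{equation}
where $f:\mathbb{R}^n\to\mathbb{R}$ has a Lipschitz gradient and may be nonconvex. The method computes its direction in a variable metric, such as the Newton metric, and projects in the Euclidean one. A coordinate close to zero may then be stopped almost at once, and the rest of the direction may point uphill. The stepsize can thus be arbitrarily small far from any solution. This is the classical danger of jamming \cite{wolfe}.

For the gradient direction, projection itself prevents jamming \cite{mccormick}. For other directions, the analyses that we know rely on an extra device.
\begin{itemize}
\item Bertsekas \cite{bertsekas} removes an $\epsilon$-active set of nearly zero coordinates from the Newton system. Variants of this device are used in \cite{gafni,smee,wuxie2,xiewright}.
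\item Orthant-wise methods delete the components of the direction whose signs disagree with steepest descent \cite{andrew}.
\item Other methods are safeguarded by projected or proximal gradient steps \cite{birgin,panoc,xiewright}.
\end{itemize}
Wu and Xie \cite{wuxie} state an $\mathcal{O}(\epsilon^{-3})$ bound for Bertsekas's method. They attribute the gap to the optimal order $\epsilon^{-2}$ \cite{carmon} to small stepsizes, and close it by rescaling the metric, for a scaled optimality measure. For \eqref{opt: l1} they propose an adaptive projection method with none of the above devices. They prove that it descends and leave two questions open: whether it converges, and how to extend it to general composite problems. Their later paper \cite{wuxie2} proves convergence after an $\epsilon$-active set is added.

We answer both questions without such a device. Let $\kappa$ be the ratio of the upper and lower eigenvalue bounds on the metrics. Under Assumption~\ref{ass} we prove the following.
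\begin{enumerate}
\item With backtracking factor $\beta$ and Armijo parameter $\sigma<\beta$, the unmodified method drives the least-norm subgradient to zero if $\kappa<\kappa_*$, and can jam if $\kappa>\kappa_*$, where
\begin{equation}\label{eq: kstar}
    \kappa_*\triangleq\frac{\left(\sqrt{1-\sigma}+\sqrt{\beta-\sigma}\right)^4}{(1-\beta)^2}
\end{equation}
(Theorems~\ref{thm: main} and~\ref{thm: jam}). For $\beta=1/2$ and $\sigma\to0$, this tends to $17+12\sqrt2\approx 34$.
\item With a random first backtracking factor, or with a Goldstein test, the subgradients almost surely tend to zero for every $\kappa$. The expected iteration complexity is $\mathcal{O}(\kappa\sqrt{\min\{\kappa,n\}}\,\epsilon^{-2})$, for a stronger optimality measure than that of \cite{wuxie} (Theorem~\ref{thm: main}).
\item For adversarial metrics and large $\kappa$, this order is sharp in $\kappa$, $n$ and $\epsilon$ (Theorem~\ref{thm: lower}).
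\item The Goldstein version extends to any closed convex regularizer $h$, given its proximal map and the projection onto $\partial h(x)$. The metric needs no block structure, and the bound depends on neither the dimension nor the geometry of $h$ (Theorem~\ref{thm: general}).
\end{enumerate}

We do not try to exclude small steps. A small step that is not needlessly small sets to zero a group of coordinates that carries a share of order $1/\kappa$ of the squared subgradient norm. This share can only be restored by moving, and movement is paid for by the objective. The accounting is in the spirit of counting drop steps in Frank--Wolfe methods \cite{lacoste}, but it counts gradient mass instead of coordinates. Merit functions that combine the objective with a squared residual are used in \cite{ouyang}. Here such a function appears only in the proof.

Our results concern the unsafeguarded method. Safeguarded methods such as \cite{panoc} inherit the worst-case bound of the proximal gradient method, which does not involve $\kappa$.

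\section{Stationary points and metrics}
Write the objective as $\psi=f+h$, with $h$ closed, proper and convex. In \eqref{opt: bd}, $h$ is the indicator function of the orthant. Let $\partial\psi(x)=\nabla f(x)+\partial h(x)$. Subscripts count iterations, superscripts denote components, and $s_+=\max\{s,0\}$.

\subsection{Approximate stationary points}
\begin{definition}\label{def: stat}
    If $\partial h(x)\neq\emptyset$, let $v(x)$ be the least-norm element of $\partial\psi(x)$. The point $x$ is $\epsilon$-stationary if $\|v(x)\|\leq\epsilon$, and stationary if $v(x)=0$.
\end{definition}
For \eqref{opt: bd}, we have $v^i(x)=\nabla_i f(x)$ if $x^i>0$, and $v^i(x)=\min\{\nabla_i f(x),0\}$ if $x^i=0$. The measure of \cite{wuxie} multiplies each positive partial derivative by $\min\{x^i,1\}$. Hence every $\epsilon$-stationary point is an $\epsilon$-1o point in their sense. Since $\partial h$ has a closed graph, $v(x_k)\to0$ implies that every limit point of $\{x_k\}$ is stationary.

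\subsection{Admissible metrics}
\begin{assumption}\label{ass}
    The gradient of $f$ is $L$-Lipschitz, $\partial h(x_0)\neq\emptyset$, and $\psi(x_0)-\inf\psi\leq\Delta<\infty$. The metrics $D_k$ are symmetric, satisfy $0\prec\lambda_{\min}I\preceq D_k\preceq\lambda_{\max}I$, and may depend on the whole past of the run. We enlarge $L$ if necessary so that $L\geq1/\lambda_{\min}$.
\end{assumption}
For inverses of positive definite Hessians or of their principal submatrices, one can take $\lambda_{\min}=1/L$, so no enlargement is needed. Define
\begin{equation*}
    \kappa\triangleq\frac{\lambda_{\max}}{\lambda_{\min}},\qquad
    c\triangleq\frac{2\sqrt\kappa}{1+\kappa}\geq\frac1{\sqrt\kappa},\qquad
    \Gamma\triangleq\frac12\left(1+\frac1c\right)=\frac{(\sqrt\kappa+1)^2}{4\sqrt\kappa}.
\end{equation*}
The next lemma is classical.
\begin{lemma}\label{lem: angle}
    If $\lambda_{\min}I\preceq D\preceq\lambda_{\max}I$ and $p=Dv$, then $v^Tp\geq c\|v\|\|p\|$. Conversely, let nonzero vectors $v,p$ satisfy this inequality. Then $Dv$ is a positive multiple of $p$ for some $D=\lambda_{\min}(I+\mu ee^T)$, with $0\leq\mu\leq\kappa-1$ and a unit vector $e\in\mathrm{span}\{v,p\}$.
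\end{lemma}
\begin{proof}
    The first claim is Kantorovich's inequality applied to $D^{1/2}v$. For the second, let $\theta$ be the angle between $v$ and $p$. If $\theta=0$, take $\mu=0$. Otherwise put $\chi=\pi/4-\theta/2$. In a suitable orthonormal basis of their plane, $v$ and $p$ point along $(\cos\chi,\sin\chi)$ and $(\sin\chi,\cos\chi)$. The matrix $\mathrm{diag}(1,\cot^2\chi)$ maps the first direction to the second. Finally, $2\cot\chi/(1+\cot^2\chi)=\cos\theta\geq c$ gives $1\leq\cot^2\chi\leq\kappa$. \qed
\end{proof}

\section{Two-metric adaptive projection}
We treat \eqref{opt: bd} and \eqref{opt: l1} together, with $\gamma=0$ in the first case. Let $g_k=\nabla f(x_k)$ and $v_k=v(x_k)$, and define a sign vector $\xi_k$ as follows. If $x_k^i\neq0$, then $\xi_k^i=\sign{x_k^i}$. If $x_k^i=0$, then
\begin{equation*}
    \xi_k^i=\begin{cases}
        1 & \text{if } g_k^i\leq-\gamma,\\
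        -1 & \text{if the problem is \eqref{opt: l1} and } g_k^i\geq\gamma,\\
        0 & \text{otherwise.}
    \end{cases}
\end{equation*}
Let $I_k^+\triangleq\{i\mid\xi_k^i=0\}$. Then $v_k^i=0$ on $I_k^+$ and $v_k^i=g_k^i+\gamma\xi_k^i$ elsewhere. In particular,
\begin{equation}\label{eq: outward}
    x_k^i=0\;\Longrightarrow\;\xi_k^iv_k^i\leq0.
\end{equation}
Let $\mathcal{P}_k$ be the Euclidean projection onto
$$O_k\triangleq\{y\mid\xi_k^iy^i\geq0\ \text{for all } i,\ \ y^i=0\ \text{for } i\in I_k^+\}.$$
We require $D_k[i,j]=0$ for $i\in I_k^+$ and $j\neq i$, so that $p_k\triangleq D_kv_k$ vanishes on $I_k^+$. The search arc and its decrease ratio are
\begin{equation}\label{eq: arc}
    x_k(\alpha)\triangleq\mathcal{P}_k(x_k-\alpha p_k),\qquad
    Q_k(\alpha)\triangleq\frac{\psi(x_k)-\psi(x_k(\alpha))}{\alpha\,v_k^Tp_k}.
\end{equation}

\begin{algorithm}[ht]
    \SetAlgoLined
    \KwIn{$0<\sigma<\beta<1$, $\sigma'\in(\sigma,1)$, a point $x_0$, and one of the rules (A), (R), (G).}
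    \For{$k=0,1,\ldots$, while $v_k\neq0$}
    {
        Choose $D_k$ and let $p_k=D_kv_k$. If $Q_k(1)\geq\sigma$, let $\alpha_k=1$. Otherwise:

        (A) let $\alpha_k$ be the first of $\beta,\beta^2,\ldots$ with $Q_k(\alpha_k)\geq\sigma$;

        (R) draw an independent uniform $U_k\in(0,1)$, and let $\alpha_k$ be the first of $\beta^{U_k},\beta^{U_k+1},\ldots$ with $Q_k(\alpha_k)\geq\sigma$;

        (G) let $\alpha_k\in(0,1)$ be any stepsize with $\sigma\leq Q_k(\alpha_k)\leq\sigma'$.

        Let $x_{k+1}=x_k(\alpha_k)$.
    }
    \caption{Two-metric adaptive projection with three stepsize rules}\label{alg: main}
\end{algorithm}

With the Armijo rule (A), this is Algorithm 2 of \cite{wuxie} for \eqref{opt: l1}, and Bertsekas's method with zero active-set tolerance for \eqref{opt: bd}. Rule (R) changes only the first backtracking factor. Rule (G) is Goldstein's test. If the method stops, we extend the sequence of iterates as a constant. Define
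\begin{equation*}
    \delta\triangleq\begin{cases}
        \beta\left(1-\sigma-(1-\beta)\Gamma\right) & \text{for rule (A)},\\
        \beta(1-\sigma) & \text{for rule (R)},\\
        1-\sigma' & \text{for rule (G)}.
    \end{cases}
\end{equation*}
The number $\Gamma$ increases with $\kappa$, and $(1-\beta)\Gamma=1-\sigma$ exactly at the value $\kappa_*$ in \eqref{eq: kstar}. So for rule (A), $\delta>0$ if and only if $\kappa<\kappa_*$.

\begin{theorem}\label{thm: main}
    Let Assumption~\ref{ass} hold. Run Algorithm~\ref{alg: main} with rule (R), with rule (G), or, if $\kappa<\kappa_*$, with rule (A). Then the line search is well defined, and the following hold.
    \begin{enumerate}
        \item[(a)] For $\epsilon>0$, the first index $K$ with $\|v_K\|\leq\epsilon$ satisfies
        \begin{equation*}
            \E K\leq\frac{10}{\delta^2}\sqrt{\min\{\kappa,n\}}\left(\frac{\kappa L\Delta}{\sigma\epsilon^2}+\sqrt\kappa\,\ln\left(1+\frac{\|v_0\|}{\epsilon}\right)\right).
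        \end{equation*}
        \item[(b)] $\E\sum_k\|v_k\|^2<\infty$. Hence, almost surely, $v_k\to0$ and every limit point is stationary.
        \item[(c)] If $\|v(x)\|^2\geq2\mu(\psi(x)-\inf\psi)$ for some $\mu>0$ and all feasible $x$, as holds for strongly convex $f$, then $\E\psi(x_k)-\inf\psi$ tends to zero at a linear rate.
    \end{enumerate}
    For rules (A) and (G), these statements hold for every run, without expectations.
\end{theorem}

The proof tracks the part of the subgradient that pushes coordinates toward zero,
$$\phi^i(x)\triangleq\left(\sign{x^i}\,v^i(x)\right)_+,\qquad \sign{0}=0.$$
In the next two lemmas we fix an iteration and drop the index $k$. Let
$$B\triangleq\{i\mid\xi^ip^i>0,\ \xi^iv^i>0\}.$$
For $i\in B$ we have $v^ip^i>0$, and the breakpoint $t_i\triangleq x^i/p^i$ is positive by \eqref{eq: outward}. Define
\begin{gather*}
    R(\alpha)\triangleq\{i\in B\mid t_i\leq\alpha\},\qquad \rho(\alpha)\triangleq\Big(\sum_{i\in R(\alpha)}(v^i)^2\Big)^{1/2},\\
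    \ell(\alpha)\triangleq\sum_{i\in B}v^ip^i\left(1-\frac{t_i}{\alpha}\right)_++\frac{L\alpha}{2}\|p\|^2.
\end{gather*}

\begin{lemma}\label{lem: arc}
    Let $\alpha>0$, $y=x(\alpha)$, $d=\alpha\|p\|$ and $\rho=\rho(\alpha)$. Then
    \begin{align}
        Q(\alpha)&\geq1-\ell(\alpha)/v^Tp,\label{eq: Q}\\
        \|\phi(y)\|&\leq\sqrt{\|\phi(x)\|^2-\rho^2}+Ld,\label{eq: phi2}\\
        \|\phi(y)\|_1&\leq\|\phi(x)\|_1-\rho+\sqrt n\,Ld.\label{eq: phi1}
    \end{align}
\end{lemma}
\begin{proof}
    Both $x$ and $y$ lie in $O$, where $h$ is linear with slope $\gamma\xi$, and $\|y-x\|\leq d$. Hence
    $$\psi(x)-\psi(y)\geq v^T(x-y)-Ld^2/2.$$
    If $\xi^ip^i\leq0$, then $x^i-y^i=\alpha p^i$. Otherwise $x^i-y^i=\alpha p^i-\alpha p^i(1-x^i/(\alpha p^i))_+$. In the latter case, $i\notin B$ implies $v^ip^i\leq0$, so the correction can only increase $v^T(x-y)$. This proves \eqref{eq: Q}.

    Next we claim that
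    $$0\leq\phi^i(y)\leq\phi^i(x)\,\mathbf{1}_{\{i\notin R(\alpha)\}}+|\nabla_if(y)-\nabla_if(x)|.$$
    This is clear if $y^i=0$, which covers all $i\in R(\alpha)$. If $y^i\neq0$, then $\sign{y^i}=\xi^i$ and $v^i(y)=v^i+\nabla_if(y)-\nabla_if(x)$. Moreover, $(\xi^iv^i)_+=\phi^i(x)$ by \eqref{eq: outward}. The claim follows. Since $\phi^i(x)=|v^i|$ on $R(\alpha)$, taking norms gives \eqref{eq: phi2} and \eqref{eq: phi1}. \qed
\end{proof}

Let $\E_k$ denote expectation conditional on the run up to and including the choice of $D_k$. The second lemma says that a step either is long or removes a fixed share of the subgradient.

\begin{lemma}\label{lem: step}
    Each rule yields a stepsize. With $\rho_k=\rho(\alpha_k)$ and $d_k=\alpha_k\|p_k\|$,
    \begin{equation}\label{eq: key}
        \E_k[\rho_k+Ld_k]\geq\delta c\|v_k\|.
    \end{equation}
\end{lemma}
\begin{proof}
    The function $\ell$ is continuous and increasing, and it tends to $0$ as $\alpha\downarrow0$. So $\liminf_{\alpha\downarrow0}Q(\alpha)\geq1$. Since $Q$ is continuous, all three rules are well defined. Put $S=v^Tp$ and
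    $$J(\alpha)\triangleq\sum_{i\in R(\alpha)}v^ip^i+L\alpha\|p\|^2.$$
    Then $J$ is increasing, and $\ell(\alpha)\leq J(\alpha)\leq(\rho(\alpha)+L\alpha\|p\|)\|p\|$. By Lemma~\ref{lem: angle}, it suffices to prove $\E_kJ(\alpha_k)\geq\delta S$.

    If the unit step is accepted, then $J(1)\geq\|p\|^2/\lambda_{\min}\geq p^TD^{-1}p=S$. Suppose now that it is rejected.

    \emph{Rule (G).} By \eqref{eq: Q}, $J(\alpha_k)\geq\ell(\alpha_k)\geq(1-\sigma')S$.

    \emph{Rule (A).} We have
    $$\sum_{i\in B}v^ip^i\leq\sum_i(v^ip^i)_+\leq\frac{S+\|v\|\|p\|}{2}\leq\Gamma S.$$
    The trial $\alpha_k/\beta$ was rejected, and $1-\beta t_i/\alpha_k<1-\beta$ for $i\in B\setminus R(\alpha_k)$. Therefore,
    $$(1-\sigma)S<\ell(\alpha_k/\beta)\leq J(\alpha_k)/\beta+(1-\beta)\Gamma S.$$

    \emph{Rule (R).} There is $\bar\alpha\in(0,1)$ with $\ell(\bar\alpha)=(1-\sigma)S$, and every $\alpha\leq\bar\alpha$ passes the test. The trial sequence contains exactly one point $\alpha'\in(\beta\bar\alpha,\bar\alpha]$, so $\alpha_k\geq\alpha'$. The logarithm of $\alpha'$ is uniformly distributed. Hence, for $t_i\leq\bar\alpha$,
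    $$\Pr(\alpha'\geq t_i)=\min\left\{1,\frac{\ln(\bar\alpha/t_i)}{\ln(1/\beta)}\right\}\geq\beta\left(1-\frac{t_i}{\bar\alpha}\right).$$
    It follows that $\E_kJ(\alpha_k)\geq\E_kJ(\alpha')\geq\beta\ell(\bar\alpha)=\beta(1-\sigma)S$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm: main}]
    Put $\Phi_k=\|\phi(x_k)\|$. The acceptance test and Lemmas~\ref{lem: angle} and~\ref{lem: arc} give
    \begin{gather}
        \psi(x_k)-\psi(x_{k+1})\geq\sigma c\|v_k\|d_k,\label{eq: dec}\\
        \rho_k\leq\Phi_k\leq\|v_k\|,\qquad\Phi_{k+1}\leq\sqrt{\Phi_k^2-\rho_k^2}+2Ld_k.\label{eq: pot}
    \end{gather}
    The spare factor $2$ will be used in Section~\ref{sec: general}.

    First we prove (a). Let $T=L\Delta/(\sigma\epsilon^2)$ and $\Lambda=\ln(1+\|v_0\|/\epsilon)$. For $k<K$ we have $\|v_k\|>\epsilon$, so \eqref{eq: dec} implies
    \begin{equation}\label{eq: length}
        \sum_{k<K}\frac{Ld_k}{\epsilon}\leq\frac Tc.
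    \end{equation}
    Also, $\Phi_k-\sqrt{\Phi_k^2-\rho_k^2}\geq\rho_k^2/(2\|v_k\|)$ and $\Phi_k+\epsilon\leq2\|v_k\|$. We apply the concavity of the logarithm first to the decrease in \eqref{eq: pot} and then to the increase. This gives
    $$\ln(\Phi_{k+1}+\epsilon)-\ln(\Phi_k+\epsilon)\leq-\frac{\rho_k^2}{4\|v_k\|^2}+\frac{2Ld_k}{\epsilon}.$$
    The partial sums of the left-hand side are at least $-\Lambda$. Therefore,
    \begin{equation}\label{eq: mass}
        \sum_{k<K}\frac{\rho_k^2}{\|v_k\|^2}\leq4\Lambda+\frac{8T}{c}.
    \end{equation}
    For $k<K$, \eqref{eq: key} yields
    \begin{equation}\label{eq: key2}
        \delta c\leq\E_k\left[\frac{\rho_k}{\|v_k\|}+\frac{Ld_k}{\epsilon}\right].
    \end{equation}
    Using $s\leq\delta c/2+s^2/(2\delta c)$ and $\delta c\leq1$, we obtain $\delta^2c^2\leq\E_k[\rho_k^2/\|v_k\|^2+2Ld_k/\epsilon]$. The event $\{k<K\}$ is determined by the past. Summing over $k$ and using \eqref{eq: length} and \eqref{eq: mass}, we get
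    \begin{equation}\label{eq: free}
        \E K\leq\frac{4\Lambda+10T/c}{\delta^2c^2}\leq\frac{10}{\delta^2}\left(\kappa^{3/2}T+\kappa\Lambda\right).
    \end{equation}

    For the bound involving $n$, put $\Psi_k=\|\phi(x_k)\|_1/\sqrt n\leq\|v_k\|$. In the same way, \eqref{eq: phi1} gives
    $$\ln(\Psi_{k+1}+\epsilon)-\ln(\Psi_k+\epsilon)\leq-\frac{\rho_k}{2\sqrt n\,\|v_k\|}+\frac{Ld_k}{\epsilon},\qquad k<K.$$
    Thus $\sum_{k<K}\rho_k/\|v_k\|\leq2\sqrt n(\Lambda+T/c)$. By \eqref{eq: length} and \eqref{eq: key2}, $\delta c\,\E K\leq3\sqrt n(\Lambda+T/c)$. Together with \eqref{eq: free}, this proves (a).

    Next we prove (b) and (c). Squaring \eqref{eq: pot} and using $d_k\leq\lambda_{\max}\|v_k\|$ gives
    $$\rho_k^2+L^2d_k^2\leq\Phi_k^2-\Phi_{k+1}^2+(4+5L\lambda_{\max})L\|v_k\|d_k.$$
    Let $M=(4+5L\lambda_{\max})L/(\sigma c)$ and $W_k=\Phi_k^2+M(\psi(x_k)-\inf\psi)$. By \eqref{eq: dec}, \eqref{eq: key} and Jensen's inequality,
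    $$W_k-\E_kW_{k+1}\geq\E_k[\rho_k^2+L^2d_k^2]\geq\tfrac12\delta^2c^2\|v_k\|^2.$$
    Summation proves (b). In case (c) we have $W_k\leq(1+M/(2\mu))\|v_k\|^2$, so $\E W_k$ decreases geometrically. \qed
\end{proof}

\begin{remark}
    Theorem~\ref{thm: main} counts iterations, that is, gradients and linear solves. It does not count trial points. If $L$ is known, no trials are needed. One can solve $\ell(\bar\alpha)=(1-\sigma)v^Tp$ by sorting the breakpoints, and take $\alpha_k=\min\{1,\bar\alpha\}$. The proof then applies with $\delta=1-\sigma$.
\end{remark}

\section{Jamming above the threshold}
The restriction on $\kappa$ for rule (A) cannot be relaxed, except possibly at $\kappa=\kappa_*$.

\begin{theorem}\label{thm: jam}
    Let $0<\sigma<\beta<1$, $\gamma>0$ and $\kappa>\kappa_*$. There are $A\in\mathbb{R}^{2\times2}$, $b$ and $x_0$, with $A^TA$ of condition number $\kappa$, such that the following holds. On the problem $\min\frac12\|Ax-b\|^2+\gamma\|x\|_1$, Algorithm~\ref{alg: main} with rule (A) and $D_k=(A^TA)^{-1}$ converges to a nonstationary point. The same is true for nonnegative least squares.
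\end{theorem}
\begin{proof}
    Let $H$ have eigenvalue $\sqrt\kappa$ on $(1,1)$ and eigenvalue $1/\sqrt\kappa$ on $(1,-1)$. With $a=(\sqrt\kappa-1)/(\sqrt\kappa+1)\in(0,1)$,
    $$H(1,-a)^T=(1,a)^T,\qquad1-a^2=1/\Gamma.$$
    Let $z=(-1,2)$ and $A=H^{1/2}$, and define $b$ by $A^Tb=Hz+\gamma(1,1)^T$. For nonnegative least squares, take $\gamma=0$. On the nonnegative quadrant, $\psi(x)=\frac12(x-z)^TH(x-z)$ up to a constant.

    For $t\in(0,\frac12)$, consider the point $x=z+(1,-a)/(1-t)$. Both of its coordinates are positive, and
    $$p=\frac{(1,-a)}{1-t},\qquad v=\frac{(1,a)}{1-t},\qquad v^Tp=\frac{1-a^2}{(1-t)^2}.$$
    Along the arc, the second coordinate grows, and the first reaches zero at $\alpha=t$. For $\alpha<t$ we have $Q(\alpha)=1-\alpha/2$, and $x(\alpha)$ is a point of the same form, with parameter $t'$ given by $1-t'=(1-t)/(1-\alpha)$. For $\alpha>t$ we have $x-x(\alpha)=(t,-a\alpha)/(1-t)$, and convexity gives
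    $$Q(\alpha)\leq\frac{v^T(x-x(\alpha))}{\alpha\,v^Tp}=\frac{t/\alpha-a^2}{1-a^2}.$$
    So a trial $\alpha$ is rejected whenever
    \begin{equation}\label{eq: reject}
        t/\alpha<1-(1-\sigma)/\Gamma.
    \end{equation}

    Since $\kappa>\kappa_*$, the right-hand side of \eqref{eq: reject} exceeds $\beta$. Fix an integer $j$ so large that
    $$\frac{\beta}{1-\beta^j}<1-\frac{1-\sigma}{\Gamma},\qquad\beta^j<\min\left\{\tfrac13,\,2(1-\sigma)\right\}.$$
    Define $\alpha_k=\beta^{j(k+1)}$ and $t_k=1-\prod_{l\geq k}(1-\alpha_l)$. Then
    $$\alpha_k<t_k\leq\frac{\alpha_k}{1-\beta^j}<\frac12,\qquad1-t_{k+1}=\frac{1-t_k}{1-\alpha_k}.$$
    At the point with parameter $t_k$, every trial $\alpha\geq\alpha_k/\beta$ satisfies \eqref{eq: reject}, while $\alpha_k$ is accepted. Starting from the parameter $t_0$, the method therefore visits the parameters $t_k\to0$. The limit is $(0,2-a)$. Its second coordinate is positive, and the partial derivative of $\psi$ in that coordinate is $a\neq0$. \qed
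\end{proof}

\begin{remark}
    For $\beta=\frac12$ and any $\sigma<\frac12$, one may take $\kappa=81$ and $j=3$. The stepsizes are then $8^{-(k+1)}$. All tests in the proof are decided by strict inequalities. Hence, for every $N$, an open set of starting points has $\|v_k\|\geq1$ during the first $N$ iterations. Discarding a null set of starting points does not restore an iteration bound for rule (A).
\end{remark}

\section{A matching lower bound}
Without constraints or a penalty there is no projection, so $\rho_k=0$. Then \eqref{eq: length} and \eqref{eq: key2} give the familiar bound $\mathcal{O}(\kappa L\Delta/\epsilon^2)$. Theorem~\ref{thm: main} loses a further factor $\sqrt{\min\{\kappa,n\}}$. We show that this loss is unavoidable, even with exact minimization along the arc.

\begin{theorem}\label{thm: lower}
    There is an absolute constant $c_0>0$ with the following property. Let $\kappa\geq2^{14}$, $n\geq4$ and $L\Delta\geq48\epsilon^2$. There are an instance of \eqref{opt: bd}, a point $x_0$ and metrics $D_k=D(x_k)$ that satisfy Assumption~\ref{ass} with $\lambda_{\min}=1/L$ and $\lambda_{\max}=\kappa/L$, such that
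    $$K\geq c_0\,\kappa\sqrt{\min\{\kappa,n\}}\,\frac{L\Delta}{\epsilon^2}$$
    for every choice of stepsizes $\alpha_k>0$ on the arc \eqref{eq: arc} with $\psi(x_{k+1})\leq\psi(x_k)$. The same holds for \eqref{opt: l1} with any $\gamma\geq\epsilon$.
\end{theorem}
\begin{proof}
    By the rescaling $f\mapsto(4\epsilon^2/L)f(Lx/(2\epsilon))$, we may assume $L=1$, $\epsilon=\frac12$ and $\Delta\geq12$. Put
    $$\eta=8c\leq\tfrac18,\qquad m=\min\left\{n-3,\left\lfloor\frac1{16\eta^2}\right\rfloor\right\},\qquad a=4\eta\sqrt m\leq1,\qquad Y=\Delta-2.$$
    The variables are $y,r,t\in\mathbb{R}$ and $z\in\mathbb{R}^m$. Any remaining variables do not enter $f$ and stay equal to $1$. With $\zeta=\sum_iz^i/\sqrt m$, let $f=f_0+f_1$, where
    $$f_0=-y+\tfrac12(y-Y)_+^2+\tfrac12r^2,\qquad f_1=a^2\sin(t/a)\sin(\zeta/a).$$
    The gradient of $f$ is $1$-Lipschitz, $\|\nabla f_1\|\leq a$, and $f\geq-\Delta$. Start at $y=r=0$, $z=0$, $t=\pi a$, where $f=0$.

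    On $\{f\leq0\}$ the pair $(y,r)$ stays in a bounded set. We translate these two variables so that this set lies in the open positive quadrant, and keep the old names. A step that does not increase $f$ then never clips $y$ or $r$.

    While $y\leq Y$ we have $\|v\|\geq1>\epsilon$. In this region we let $-p$ be a positive multiple of the following vector $u$.
    \begin{itemize}
        \item \emph{Removal step.} If $z\neq0$ and $\sin(t/a)\geq\frac12$, take the first $i$ with $z^i>0$. Let $u$ be $-1$ in that coordinate and $0$ elsewhere.
        \item \emph{Clock step.} Otherwise, let $u^t=1$ and $u^y=\eta-|r|$, and choose $u^r\in\{-1,1\}$ with $ru^r=-|r|$. If $z=0$ and $\sin(t/a)\leq0$, let every $z$-component of $u$ be $\eta/\sqrt m$, and call the step a \emph{release}. In the other clock steps the $z$-components are $0$.
    \end{itemize}
    In a release the partial derivatives in $z$ are nonpositive. So in all cases $u$ vanishes on $I^+$.

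    First we show by induction that $|r|\leq4\eta$ and $0\leq\zeta\leq4\eta^2$. Consider a clock step from $x$ to $x+su$. The term $f_0$ changes by at least $-\eta s+s^2/2$. The term $f_1$ changes by at most $\eta s$ in absolute value. In a release this follows from $|f_1|\leq a\zeta$, and otherwise from $|\partial_tf_1|\leq\zeta\leq\eta/2$. Since $f$ does not increase,
    \begin{equation}\label{eq: clock}
        s\leq4\eta,\qquad f(x)-f(x+su)\leq2\eta s.
    \end{equation}
    This preserves both bounds. A removal step only decreases $\zeta$.

    Next we check that the directions are admissible. We have $\|v\|\leq2$ and $\|u\|\leq2$. In a clock step, $-v^Tu\geq\eta-\zeta\geq\eta/2$. In a removal step, $-v^Tu=4\eta\sin(t/a)\cos(\zeta/a)\geq\eta$. So the cosine of the angle between $v$ and $-u$ is at least $\eta/8=c$. Lemma~\ref{lem: angle} provides the metric. It has the required structure on $I^+$, because $u$ and $v$ vanish there.

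    Finally we count iterations. By \eqref{eq: clock}, the phase $t/a$ grows by at most $1$ per step. It therefore cannot skip an interval on which $\sin\leq0$, or one on which $\sin\geq\frac12$. The run thus splits into cycles:
    \begin{enumerate}
        \item A release, at a phase in $[(2j-1)\pi,(2j-1)\pi+1]$, makes all $z^i$ positive.
        \item Clock steps follow until $\sin(t/a)\geq\frac12$.
        \item The phase stays fixed until $z=0$, which takes at least $m$ removal steps.
        \item Clock steps lead to the next release, with $j+1$ in place of $j$.
    \end{enumerate}
    In one cycle $t$ grows by at most $(2\pi+1)a\leq8a$. By \eqref{eq: clock}, the clock steps of a cycle decrease $f$ by at most $16\eta a$. Its removal steps decrease $f$ by at most $4\eta^2a$. The total is at most $17\eta a=68\eta^2\sqrt m$.

    If $y$ never exceeds $Y$, then $K=\infty$. Otherwise, at the first iterate with $y>Y$ we have $y\leq Y+4\eta^2$, and so $f\leq-Y+1\leq-\Delta/2$. By then at least $\Delta/(136\eta^2\sqrt m)\geq2$ cycles have begun, and at least half of them are complete. Hence
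    $$K\geq\frac{\sqrt m\,\Delta}{272\,\eta^2}.$$
    Since $\eta^{-2}\geq\kappa/256$ and $m\geq\min\{\kappa,n\}/8192$, the claim for \eqref{opt: bd} follows.

    For \eqref{opt: l1}, use the smooth part $f-\gamma\sum_ix^i$. Then $\psi=f$ on the orthant and $\psi\geq f$ elsewhere. After rescaling, $\gamma\geq\frac12$, so $|\partial f/\partial z^i|\leq4\eta<2\gamma$. No sign $\xi^i$ is ever $-1$, and the iterates are the same. \qed
\end{proof}

\section{Generalization to composite problems}\label{sec: general}
Now let $h$ be any closed proper convex function. Examples are group and nuclear norms, and the indicator function of a closed convex set. There are no orthants in this setting, so we need another search arc. Write
$$\mathrm{prox}_{sh}(u)=\arg\min_y\left\{h(y)+\|y-u\|^2/(2s)\right\}.$$
Let $\omega_k=v_k-g_k$, which is the projection of $-g_k$ onto $\partial h(x_k)$. For $p_k=D_kv_k$, with no structure imposed on $D_k$, define
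\begin{equation}\label{eq: proxarc}
    \tau_k\triangleq\frac{\|p_k\|^2}{v_k^Tp_k},\qquad
    x_k(\alpha)\triangleq\mathrm{prox}_{\alpha\tau_kh}\left(x_k+\alpha\tau_k\omega_k-\alpha p_k\right).
\end{equation}
Splitting the gradient into a normal and a tangential part, and scaling only the latter, goes back to Gafni and Bertsekas \cite{gafni}, who use $\epsilon$-active constraints. The weight $\tau_k$ on the normal part is what allows us to do without them.

\begin{algorithm}[ht]
    \SetAlgoLined
    \KwIn{$0<\sigma<\sigma'<\frac12$ and a point $x_0$ with $\partial h(x_0)\neq\emptyset$.}
    \For{$k=0,1,\ldots$, while $v_k\neq0$}
    {
        Choose $D_k$, let $p_k=D_kv_k$, and define $Q_k$ as in \eqref{eq: arc}, using the arc \eqref{eq: proxarc}.

        If $Q_k(1)\geq\sigma$, let $\alpha_k=1$. Otherwise find $\alpha_k\in(0,1)$ with $\sigma\leq Q_k(\alpha_k)\leq\sigma'$.

        Let $x_{k+1}=x_k(\alpha_k)$.
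    }
    \caption{Two-metric proximal method}\label{alg: general}
\end{algorithm}

Suppose that $p_k$ vanishes on $I_k^+$. For \eqref{opt: bd}, the arcs \eqref{eq: arc} and \eqref{eq: proxarc} are then identical. For \eqref{opt: l1}, soft thresholding shows that they are identical whenever $\|p_k/\tau_k\|_\infty\leq2\gamma$. In particular, this holds once $\|v_k\|\leq2\gamma$.

\begin{theorem}\label{thm: general}
    Let $h$ be closed, proper and convex, and let Assumption~\ref{ass} hold. Then Algorithm~\ref{alg: general} is well defined, $\sum_k\|v_k\|^2<\infty$, and every limit point is stationary. An $\epsilon$-stationary point is reached within
    $$\frac{10}{1-2\sigma'}\left(\frac{\kappa^{3/2}L\Delta}{\sigma\epsilon^2}+\kappa\ln\left(1+\frac{\|v_0\|}{\epsilon}\right)\right)$$
    iterations. If the inequality in Theorem~\ref{thm: main}(c) holds wherever $v$ is defined, then $\psi(x_k)\to\inf\psi$ at a linear rate.
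\end{theorem}
\begin{proof}
    Drop the index $k$. The vector $q=p/\tau$ is the orthogonal projection of $v$ onto the line spanned by $p$. With $s=\alpha\tau$ and $d=\alpha\|p\|$, we have
    $$\|v-q\|^2=\|v\|^2-\|q\|^2,\qquad\|q\|\geq c\|v\|,\qquad\alpha\,v^Tp=s\|q\|^2,\qquad d=s\|q\|.$$
    Let $y=x(\alpha)$ and $w=(x-y)/s$. The optimality condition of the proximal map gives $\omega'\triangleq\omega-q+w\in\partial h(y)$. Monotonicity of $\partial h$ gives $(q-w)^Tw\geq0$. Hence $\|w\|\leq\|q\|$ and $\|q-w\|\leq\|q\|$. Put $r=g+\omega'=v-q+w$. Then
    \begin{equation}\label{eq: r}
        \|r\|\leq\|v\|+\|q\|,\qquad\|v(y)\|\leq\|r\|+Ld.
    \end{equation}
    By the smoothness of $f$ and the subgradient inequality at $y$,
    $$\psi(x)-\psi(y)\geq s\,r^Tw-Ls^2\|w\|^2/2.$$
    Since $\|r-w\|^2=\|v\|^2-\|q\|^2$, we have $2r^Tw=\|q\|^2+\|w\|^2+\|r\|^2-\|v\|^2$. Therefore,
    \begin{equation}\label{eq: dich}
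        Ls\leq1\quad\Longrightarrow\quad\|v\|^2-\|r\|^2\geq\left(1-2Q(\alpha)\right)\|q\|^2.
    \end{equation}

    First we show that a stepsize exists. As $\alpha\downarrow0$, $y$ tends to $x$ and $r$ stays bounded. Every cluster point of $r$ lies in $\partial\psi(x)$, so its norm is at least $\|v\|$. By \eqref{eq: dich}, $\liminf_{\alpha\downarrow0}Q(\alpha)\geq\frac12$. The arc is continuous, and $h$ is Lipschitz along it because the subgradients $\omega'$ are bounded. So $Q$ is continuous on $(0,1]$. If $Q(1)<\sigma$, it takes a value in $[\sigma,\sigma']$.

    Next we verify \eqref{eq: key} and \eqref{eq: pot} with $\Phi_k=\|v_k\|$ and $\delta=\sqrt{1-2\sigma'}$. There are two cases for the accepted step.
    \begin{itemize}
        \item Suppose $Ls\geq1$. This includes $\alpha=1$, since $\tau\geq\lambda_{\min}\geq1/L$. Put $\rho=0$. Then $Ld\geq\|q\|\geq c\|v\|$, and \eqref{eq: r} gives $\|v(y)\|\leq\|v\|+2Ld$.
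        \item Suppose $Ls<1$. Then $Q(\alpha)\leq\sigma'$. By \eqref{eq: dich}, $\rho\triangleq(\|v\|^2-\|r\|^2)^{1/2}\geq\delta c\|v\|$. By \eqref{eq: r}, $\|v(y)\|\leq\sqrt{\|v\|^2-\rho^2}+Ld$.
    \end{itemize}
    Inequality \eqref{eq: dec} follows from the acceptance test. The proofs of \eqref{eq: free} and of Theorem~\ref{thm: main}(b),(c) used only \eqref{eq: key}, \eqref{eq: dec}, \eqref{eq: pot} and $d_k\leq\lambda_{\max}\|v_k\|$. They therefore apply here. \qed
\end{proof}

The two arcs agree in the bound-constrained example of Theorem~\ref{thm: lower}. Taking $n\geq\kappa$ there shows that the factor $\kappa^{3/2}$ is sharp.

Because the subgradients themselves tend to zero, the identification argument of Burke and Mor\'e \cite{burke} applies. It shows that the method keeps the local speed of Newton's method.

\begin{corollary}
    Let $h$ be polyhedral and $\sigma<\frac12$. Consider a run of either algorithm with $v_k\to0$ and $x_k\to x_*$, where $-\nabla f(x_*)$ lies in the relative interior of $\partial h(x_*)$. Let $V$ be the orthogonal complement of the subspace parallel to $\partial h(x_*)$. Then $x_k\in x_*+V$ for all large $k$.

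    Suppose also that $\nabla^2f$ is Lipschitz near $x_*$, that $\nabla^2f(x_*)$ is positive definite on $V$, and that for large $k$ the vector $-p_k$ is the Newton step for the restriction of $\psi$ to $x_*+V$. Then the convergence is quadratic.
\end{corollary}
\begin{proof}
    For large $k$ both algorithms use the arc \eqref{eq: proxarc}. Near $x_*$,
    $$h(x)=h(x_*)+\sup\left\{\omega^T(x-x_*)\mid\omega\in\partial h(x_*)\right\}.$$
    So $\partial h(x)$ is a face of $\partial h(x_*)$, and it is the whole set exactly when $x\in x_*+V$. Since $\omega_k\to-\nabla f(x_*)$, eventually $\omega_k$ lies in no proper face. This proves the first claim.

    On $x_*+V$ the function $h$ is affine near $x_*$. The Newton point $x_k-p_k$ lies in this set and tends to $x_*$. Hence $\omega_k\in\partial h(x_k-p_k)$, which means $x_k(1)=x_k-p_k$. Taylor expansion gives $Q_k(1)\to\frac12>\sigma$. The iteration is thus eventually Newton's method on $x_*+V$ with unit steps. \qed
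\end{proof}

\section{Conclusion}
We have determined when two-metric projection works without an $\epsilon$-active set, for smooth parts with Lipschitz gradient and metrics with uniform eigenvalue bounds. Under Armijo backtracking, convergence is guaranteed below an explicit condition number and can fail above it. One random backtracking factor, or a Goldstein test, removes the failure. Small steps may still occur, but in the worst case they cost a factor of order $\sqrt{\min\{\kappa,n\}}$ and leave the order $\epsilon^{-2}$ intact. The same argument gives a two-metric method for every closed convex regularizer.

Three questions remain. We have not decided the boundary case $\kappa=\kappa_*$. The lower bound uses a nonconvex function and adversarial metrics, so Newton metrics on convex problems may admit a better dependence on $\kappa$. Finally, fast local convergence of Algorithm~\ref{alg: general} is proved only for polyhedral regularizers.

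\end{document}
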